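# SHARP SAMPLE SIZE BOUNDS FOR STATIONARY POINTS OF POLYNOMIAL TWO-STAGE STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu, and Lin [*SIAM J. Optim.*, 21 (2011), pp. 669–705] proved that KKT points of a regularized sample average approximation (SAA) accumulate at relaxed stationary points. They left open how many samples a prescribed precision requires. We determine this number for programs with $n$ first stage variables, $m$ second stage variables, at most $2m$ second stage constraints, polynomial data of degree $d\ge2$, and first stage Lagrangian gradients of norm at most one. We require that, with probability $1-\beta$, every KKT point satisfy the relaxed stationarity condition of the regularized program within $\varepsilon$. For $m\ge9$, $\varepsilon\le1/24$, and $\beta\le1/40$, the worst-case sample size has order $(nm\ln d+\ln(1/\beta))/\varepsilon^2$. For any fixed $n,m\ge 1$ and $\varepsilon,\beta\in(0,1)$, it is asymptotic to $2n(m+1)\ln d/|\ln(1-\varepsilon^2)|$ as $d\to\infty$. The lower bounds hold for local minimizers, and on instances whose global solution is accurately found from one sample. For analytic data, no bound in terms of the dimensions and the size of the derivatives is possible.

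**Key words.** stochastic program with complementarity constraints, NLP regularization, sample average approximation, stationary point, sample complexity

**AMS subject classifications.** 90C15, 90C30, 90C33

## 1. Introduction.

We study the two-stage program

$$\min_{x\in X}\ \mathbb E[v(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, closed, and convex, $\xi$ is a random vector with law $P$, and $v(x,\xi)$ is the optimal value of

$$\min_{y\in\mathbb R^m} f(x,y,\xi)\quad\text{s.t.}\quad g\le0,\quad h=0,\quad 0\le G\perp H\ge0.\tag{1.2}$$

All constraint functions may depend on $(x,y,\xi)$. The regularization of Scholtes [16] replaces the last constraint by $G\ge0$, $H\ge0$, $G_jH_j\le t$. Write $\mathcal F_t(x,\xi)$ and $v_t(x,\xi)$ for the resulting feasible set and optimal value. Given an independent sample $\xi^1,\dots,\xi^N$ from $P$, one applies a nonlinear programming (NLP) solver to

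$$\min\ \frac1N\sum_{\nu=1}^Nf(x,y^\nu,\xi^\nu)\quad\text{s.t.}\quad x\in X,\quad y^\nu\in\mathcal F_t(x,\xi^\nu),\quad\nu=1,\dots,N.\tag{1.3}$$

Liu, Xu, and Lin [10] analyzed this scheme as $N\to\infty$ and $t\downarrow0$. For global minimizers they obtained exponential convergence [10, Theorem 6.1]. For KKT points, which are what a solver returns, they obtained almost sure convergence to *relaxed stationary points* [10, Theorem 6.2]. They left exponential convergence and sample size estimates for KKT points to future work.

For global solutions of Lipschitz problems, the standard sample size estimates are linear in $n$ and do not involve $m$ [17, Chapter 5]. One might expect the same for KKT points. We show that the correct quantity is instead the product $nm$.

The closest earlier work is that of Ralph and Xu [13]. They introduced relaxed stationarity for ordinary two-stage programs and proved exponential convergence under piecewise continuity conditions. Related results under calmness or regularity conditions are in [24] and [5]. The constants in these results depend on moduli of the individual problem. Rates with explicit dependence on dimension are known for smooth integrands [11] and weakly convex integrands [6], [15]. They concern derivatives of the integrand, whereas KKT points of (1.3) involve all second stage stationary points. Definability has been used to obtain SAA rates in [12], and uniform laws for subdifferentials are given in [21].

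In the negative direction, Tian and Royset [20] showed that such uniform laws can fail for Lipschitz integrands and that limits of SAA local minimizers need not be stationary. Wang, Díaz, and Jiang [22] showed that sampling can spoil a benign nonsmooth landscape. Our examples are of a different kind: convergence does hold, and the issue is how late it sets in. We know of no earlier lower bound for KKT points of (1.3) that grows with $m$.

Let $N^*$ be the worst-case sample size for polynomial programs with at most $2m$ second stage constraints and normalized Lagrangian gradients (Definition 2.2). Put

$$I(\varepsilon):=-\tfrac12\ln(1-\varepsilon^2).$$

Our results are as follows.

(a) For $m\ge9$, $d\ge2$, $\varepsilon\le1/24$, and $\beta\le1/40$, we have, up to absolute constants,
$$N^*\asymp\frac{nm\ln d+\ln(1/\beta)}{\varepsilon^2}$$
(Corollary 4.2). In the lower bound the constraints depend on neither $x$ nor $\xi$. For $d=2$ they are bounds and linear complementarity constraints, and the objective is quadratic. One sample identifies the global solution exactly. Yet below the stated sample size, local minimizers of (1.3) are likely to occur throughout $X$ (Theorem 4.1).

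(b) For all fixed $n,m\ge1$ and $\varepsilon,\beta\in(0,1)$,
$$\lim_{d\to\infty}\frac{N^*}{\ln d}=\frac{n(m+1)}{I(\varepsilon)}$$
(Corollary 5.2). The limit does not depend on $\beta$, so the threshold is sharp.

(c) For general data, compactness of $X$, bounded Lagrangian gradients, and outer semicontinuity give a bound $Ke^{-I(\varepsilon)N}$ on the probability of a KKT point far from the $\varepsilon$-stationary set (Proposition 3.1). However, $K$ is unbounded over a uniformly bounded family of analytic programs with $n=1$ and $m=4$ (Proposition 4.3).

The model in [10] has exactly $m$ complementarity pairs. We call such programs *square* and, as in [16], also allow other numbers of pairs. The examples for (b) are square and satisfy the hypotheses of [10, Theorem 6.2]. Those for (a) and (c) have fewer pairs and satisfy the remaining hypotheses.

The upper bounds combine known techniques: sign pattern counting [23], [8], a deformation from real algebraic geometry [3], and a long ghost sample [7]. Similar counting for inner polynomial optimization problems appears in hyperparameter tuning [1]. Storing a sample in the digits of a real parameter is a standard device in learning theory [8], [2] and is close in spirit to [20]. What we add are the constructions that turn this device into local minimizers of (1.3) while keeping the relaxed condition violated, and the resulting matching bounds.

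## 2. Preliminaries.

We write $\mathbb B$ for the closed Euclidean unit ball, and $\mathcal T_X$ and $\mathcal N_X$ for the tangent and normal cones. For a function $\varphi$ of $\xi$, $P\varphi$ is its mean and $P_N\varphi$ is its sample mean. The letters $c,C$ denote positive absolute constants. The data are Borel in $\xi$ and continuously differentiable in $(x,y)$. Probability spaces are completed, so projections of Borel sets are measurable.

**2.1. Relaxed stationarity.** For $t>0$, a *stationary pair* is a KKT point of the regularized second stage problem together with its multipliers, and $\mathcal L$ is the usual Lagrangian. For $t=0$ we use C-stationarity. In that case
$$\mathcal L=f+\alpha^Tg+\tilde\alpha^Th-\mu^TG-\tilde\mu^TH,$$
and a stationary pair consists of a feasible $y$ and multipliers satisfying
$$\nabla_y\mathcal L=0,\qquad 0\le\alpha\perp g,\qquad \mu_jG_j=\tilde\mu_jH_j=0,\qquad \mu_j\tilde\mu_j\ge0\quad\text{for all }j.$$

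Let $\Psi_t(x,\xi)$ be the convex hull of the vectors $\nabla_x\mathcal L$ over all stationary pairs. Define
$$r_t(x):=\operatorname{dist}\big(0,\ \mathbb E[\Psi_t(x,\xi)]+\mathcal N_X(x)\big),$$
where the expectation is the Aumann integral. The function $r_t$ is the residual of the relaxed KKT conditions [10, (4.22)–(4.23)].

Let $S_N(t)$ be the set of $x\in X$ for which the $N$ sampled second stage problems have stationary pairs whose average $\nabla_x\mathcal L$ lies in $-\mathcal N_X(x)$. For $t>0$, these are the first stage parts of the KKT points of (1.3). Finally, put
$$\sigma_t(x,u)(\xi):=\sup\{u^Tp:\ p\in\Psi_t(x,\xi)\}.$$

LEMMA 2.1. *Suppose that $\emptyset\ne\Psi_t(x,\xi)\subset\mathbb B$ for all $\xi$. Then*
$$r_t(x)=\sup\{-P\sigma_t(x,u):\ u\in\mathcal T_X(x)\cap\mathbb B\}.$$
*If $x\in S_N(t)$, then $P_N\sigma_t(x,u)\ge0$ for every $u\in\mathcal T_X(x)$.*

*Proof.* The distance from $0$ to a nonempty convex set is the supremum over $\mathbb B$ of minus its support function. By measurable selection, the support function of $\mathbb E[\Psi_t]$ is $P\sigma_t$. That of $\mathcal N_X(x)$ is zero on $\mathcal T_X(x)$ and infinite elsewhere. This proves the formula. The second claim holds because $u^Tp\ge0$ for $p\in-\mathcal N_X(x)$. ∎

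**2.2. The sample size.**

DEFINITION 2.2. *A program, together with a number $t\ge0$, is* admissible of format $(n,m,d)$, *where $d\ge2$, if*

(i) *$f,g,h,G,H$ are polynomials in $(x,y)$ of degree at most $d$;*

(ii) *the total number of inequalities, equalities, and complementarity pairs in* (1.2) *is at most $2m$;*

(iii) *$\emptyset\ne\Psi_t(x,\xi)\subset\mathbb B$ for all $x\in X$ and all $\xi$.*

*The number $N^*=N^*(n,m,d,\varepsilon,\beta)$ is the least positive integer such that, for all admissible programs of this format and all $N\ge N^*$,*
$$\operatorname{Prob}\{r_t(x)>\varepsilon\text{ for some }x\in S_N(t)\}\le\beta.\tag{2.1}$$

Any uniform bound on $\Psi_t$ reduces to (iii) after scaling $f$.

In our examples the data take finitely many forms. They become linear in $\xi$ if $\xi$ is the indicator vector of the form, and an unused uniform coordinate makes $P$ nonatomic. The feasible sets will be uniformly bounded, and MPEC-LICQ [10, Definition 2.1] will hold at every feasible point. The multipliers of stationary pairs will be uniformly bounded for small $t\ge0$. This gives [10, Assumption 4.8], read at $t=0$ as a condition on the C-stationarity multipliers.

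**2.3. Tools.** We use the following facts.

(T1) *Warren's bound* [23, Theorem 2]. For $M\ge p$, the complement of the zero sets of $M$ polynomials of degree at most $\delta$ on $\mathbb R^p$ has at most $2(4e\delta M/p)^p$ connected components.

(T2) For a class of events of Vapnik–Chervonenkis (VC) dimension at most $V\ge1$, we have $\sup|P_N-P|\le C\sqrt{(V+\ln(1/\beta))/N}$ with probability at least $1-\beta$ [4, Chapters 6 and 13].

(T3) If $|\varphi|\le1$ and $\lambda\ge0$, convexity gives $\mathbb E e^{\lambda\varphi}\le\cosh\lambda+(\mathbb E\varphi)\sinh\lambda$. For $\mathbb E\varphi=-\varepsilon$ and $\tanh\lambda=\varepsilon$, the right side equals $e^{-I(\varepsilon)}$.

(T4) *Slud's inequality* [19]. Let $Z$ be standard normal and $0<\rho\le1/2$. For integers $j$ with $N\rho\le j\le N(1-\rho)$,
$$\operatorname{Prob}\{\operatorname{Bin}(N,\rho)\ge j\}\ge\operatorname{Prob}\Big\{Z\ge\frac{j-N\rho}{\sqrt{N\rho(1-\rho)}}\Big\}.$$

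## 3. Upper bounds.

**3.1. General data.** Exponential convergence by itself follows from a covering argument of the kind used in [18]. Hypothesis (3.1) below is the outer semicontinuity supplied by [10, Proposition 4.9].

PROPOSITION 3.1. *Let $X$ be compact, and let $\emptyset\ne\Psi_t(x,\xi)\subset\mathbb B$ for all $x\in X$, all $\xi$, and all small $t\ge0$. Suppose that*
$$\limsup_{x'\to x,\ t\to0}\sigma_t(x',u)(\xi)\le\sigma_0(x,u)(\xi)\quad\text{for all }x\in X,\ u,\ \xi,\tag{3.1}$$
*where $x'\in X$ and $t\ge0$. For $\varepsilon\in(0,1)$ and $\varrho>0$, there are $K,t_0>0$ such that, for all $N$ and all $t\in[0,t_0]$,*
$$\operatorname{Prob}\{\operatorname{dist}(x,\{r_0\le\varepsilon\})\ge\varrho\text{ for some }x\in S_N(t)\}\le Ke^{-I(\varepsilon)N}.$$

*Proof.* Let $X'$ be the compact set of points of $X$ at distance at least $\varrho$ from $\{r_0\le\varepsilon\}$. For $x\in X'$, Lemma 2.1 gives a unit vector $u\in\mathcal T_X(x)$ with $P\sigma_0(x,u)<-\varepsilon$. After a small perturbation, $u$ points from $x$ to a relative interior point of $X$. Then $u\in\mathcal T_X(x')$ for all $x'\in X$ near $x$.

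Let $\varphi$ be the supremum of $\sigma_t(x',u)$ over a neighborhood of $(x,0)$. By (3.1) and monotone convergence, $P\varphi\le-\varepsilon$ if the neighborhood is small enough. If it contains a pair $(x',t)$ with $x'\in S_N(t)$, then $P_N\varphi\ge0$. By (T3), this has probability at most $e^{-I(\varepsilon)N}$. Finitely many such neighborhoods cover $X'\times[0,t_0]$ for some $t_0>0$. ∎

The sample size is thus governed by $\ln K$, about which this argument says nothing.

**3.2. Polynomial data.** The next lemma adapts the block elimination technique of [3]. It treats $y$ separately from the multipliers, which yields the exact exponent $m+1$.

LEMMA 3.2. *Let $M\ge p$, and let $Q_1,\dots,Q_M$ be nonnegative polynomials in $(\theta,y,z)\in\mathbb R^p\times\mathbb R^m\times\mathbb R^k$. Suppose that they have degree at most $\Delta$ in $(\theta,y)$ and at most $4$ in $z$. Put*
$$E_i=\{\theta:\ Q_i(\theta,y,z)=0\text{ for some }(y,z)\},\qquad\delta=(2\Delta)^{m+1}9^k.$$
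*Then the vector $(1_{E_1}(\theta),\dots,1_{E_M}(\theta))$ takes at most $2(4e\delta M/p)^p$ values.*

*Proof.* Choose a finite set $\Theta$ on which all the values are attained. Set
$$\Phi_i=\Gamma Q_i+\sum_jy_j^{2\Delta}+\sum_jz_j^{10},\qquad \psi_i(\theta)=\min_{y,z}\Phi_i(\theta,y,z).$$
Each $\psi_i$ is continuous. There is an $R$, independent of $\Gamma>0$, such that $\psi_i<R$ on $\Theta\cap E_i$ for all $i$. For $\theta\in\Theta\setminus E_i$, the function $Q_i(\theta,\cdot)$ is positive on the compact set where the two sums total at most $R+1$. Hence we can fix $\Gamma$ so large that $\psi_i>R+1$ on $\Theta\setminus E_i$ for all $i$.

Give the coordinates of $\theta$ and $y$ weight $1/(2\Delta)$, and those of $z$ weight $1/10$. Every monomial of $Q_i$ has weight at most $9/10$. The equations $\nabla_{y,z}\Phi_i=0$ therefore express each $y_j^{2\Delta-1}$ and each $z_j^9$ through monomials of smaller weight.

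Let $\mathcal M$ be the set of monomials in $(y,z)$ divisible by none of these powers, so that $|\mathcal M|=(2\Delta-1)^m9^k$. Repeated substitution shows that, on the critical set,
$$\Phi_i\,a=\sum_{b\in\mathcal M}A^i_{ab}(\theta)\,b\qquad(a\in\mathcal M),$$
where $A^i_{ab}$ is a polynomial of weight at most $1+\operatorname{wt}(a)-\operatorname{wt}(b)$.

Evaluate these identities at a minimizer. Since $1\in\mathcal M$, the vector of monomials is nonzero, so $\psi_i(\theta)$ is an eigenvalue of $A^i(\theta)$. Each term of
$$\chi_i(\theta,\lambda)=\det(\lambda\,\mathrm{Id}-A^i(\theta))$$
has weight at most $|\mathcal M|$. Thus $\chi_i$ has degree at most $2\Delta|\mathcal M|\le\delta$ in $\theta$.

Since $\chi_i$ is monic in $\lambda$, some $\lambda\in(R,R+1)$ satisfies $\chi_i(\theta,\lambda)\ne0$ for all $i$ and all $\theta\in\Theta$. The signs of $\psi_i-\lambda$ are constant on each component of $\{\theta:\prod_i\chi_i(\theta,\lambda)\ne0\}$. On $\Theta$ they determine membership in $E_i$. Now apply (T1). ∎

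THEOREM 3.3. *Consider an admissible program of format $(n,m,d)$.*

(i) *With probability at least $1-\beta$,*
$$\sup_{x\in S_N(t)}r_t(x)\le C\sqrt{\frac{nm\ln d+\ln(1/\beta)}N}.$$

(ii) *For $\varepsilon\in(0,1)$ and $0<I'<I(\varepsilon)$, there is a constant $K=K(n,m,\varepsilon,I')$ such that the probability in* (2.1) *is at most $Kd^{\,n(m+1)}e^{-I'N}$ for all $N$.*

*Proof.* Fix $\xi$. The inequality $\sigma_t(x,u)(\xi)>s$ says that some stationary pair satisfies $u^T\nabla_x\mathcal L>s$. We convert this system into equations. Replace each condition $a\ge0$ by $a=z_1^2$, and the one condition $a>0$ by $a=z_1^2$, $z_1z_2=1$, using new variables each time.

Let $z$ collect the multipliers and these new variables. It has at most $18m+2$ coordinates. Each equation has degree at most $2d$ in $(x,u,s,y)$ and at most $2$ in $z$. The sum of their squares satisfies the hypotheses of Lemma 3.2 with $\Delta=4d$, and so we may take
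$$\delta=(8d)^{m+1}9^{18m+2}.$$

Part (i). Take $\theta=(x,u,s)$ and $p=2n+1$. If the events $\{\sigma_t(x,u)>s\}$ shatter $V\ge p$ scenarios, then $2^V\le2(4e\delta V/p)^p$. Their VC dimension is therefore $O(p\ln\delta)=O(nm\ln d)$. For $x\in S_N(t)$ and $u\in\mathcal T_X(x)\cap\mathbb B$, Lemma 2.1 gives
$$-P\sigma_t(x,u)\le(P_N-P)\sigma_t(x,u)=\int_{-1}^1(P_N-P)\{\sigma_t(x,u)>s\}\,ds.$$
The claim follows from (T2).

Part (ii). Let $J$ be a large integer, let $\gamma=1/J$, and assume $N\ge\max(J,n)$. Take a $\gamma$-net of the unit sphere with at most $(3J)^n$ points. Consider the functions
$$\varphi=\gamma\lceil\sigma_t(x,u)/\gamma\rceil,\qquad x\in X,\quad u\text{ in the net}.$$
They take values in $[-1,1]$, and each is determined by $2J$ threshold events. Apply Lemma 3.2 with $\theta=x$, separately for each $u$. On any $(J+1)N$ scenarios, these functions have at most $(CJ^3N\delta)^n$ distinct restrictions.

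On the event in (2.1), Lemma 2.1 yields a function $\varphi$ in this class with
$$P_N\varphi\ge-\gamma,\qquad P\varphi\le-\varepsilon+2\gamma.$$
Draw $JN$ further independent scenarios. Their average of $\varphi$ has variance at most $\gamma^2$. By Cantelli's inequality, it is at most $-\varepsilon+3\gamma$ with conditional probability at least $1/2$. In that case the average over the pooled sample is at most $-\varepsilon+5\gamma$.

Now condition on the unordered pooled sample. The first $N$ scenarios are drawn from it without replacement. The moment generating function of their sum is at most that for sampling with replacement [9, Theorem 4]. Fix a restriction with pooled average at most $-\varepsilon+5\gamma$. By (T3) with $\tanh\lambda=\varepsilon$, it satisfies $P_N\varphi\ge-\gamma$ with probability at most
$$\big[e^{\lambda\gamma}(\cosh\lambda-(\varepsilon-5\gamma)\sinh\lambda)\big]^N=:e^{-I_\gamma N}.$$

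The probability in (2.1) is consequently at most $2(CJ^3N\delta)^ne^{-I_\gamma N}$. Since $I_\gamma\to I(\varepsilon)$, we can choose $J$ with $I_\gamma>I'$. The bounded factor $N^ne^{-(I_\gamma-I')N}$ and the cases $N<\max(J,n)$ are absorbed into $K$. ∎

Theorem 3.3 uses no constraint qualification and no bound on the diameter of $X$.

## 4. A lower bound with fixed constraints.

In the following construction, each scenario tests one binary digit of one coordinate of $x$. If $x$ passes the test, the second stage has an additional local minimizer along which the dependence of the cost on $x$ is reversed. Every $x$ passes with probability below $1/2$. For small samples, however, some $x$ passes half of the sampled tests.

THEOREM 4.1. *Let $n\ge1$, $m\ge9$, $d\ge2$, and $0<\varepsilon\le1/24$. Put*
$$k=m-8,\qquad b=\lfloor\log_2d\rfloor,\qquad D=2^b,\qquad V=nb\lceil k/2\rceil.$$
*There are a number $\bar t>0$ and a program with $X=[0,1]^n$, whose constraints are independent of $(x,\xi)$ and satisfy MPEC-LICQ, such that the following hold.*

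(i) *For $t\in[0,\bar t]$, the program is admissible of format $(n,m,d)$. Moreover, $r_t>\varepsilon$ on the interior of $X$, and $r_t$ vanishes only at $0$.*

(ii) *The unique solution of* (1.1) *is $0$. For every sample and $t\in[0,\bar t]$, it is also the only Clarke stationary point of $\min_{x\in X}N^{-1}\sum_\nu v_t(x,\xi^\nu)$.*

(iii) *Let $N\le V/(24\varepsilon)^2$. With probability at least $1-e^{-\min(N,V)/32}$, every cube of the grid of side $D^{-\lfloor k/2\rfloor}$ in $X$ has an interior point that, for all $t\ge0$, lies in $S_N(t)$ and is the first stage part of a local minimizer of* (1.3). *These minimizers are strict outside a further event of probability at most $ne^{-N/n}$.*

*Proof.* We first describe the program.

*Scenarios.* The first $k$ base-$D$ digits of each coordinate of $x$ divide $X$ into cells of side $D^{-k}$. Points on cell boundaries are assigned arbitrarily. The last $\lceil k/2\rceil$ of these digits, over all coordinates, contain $V$ bits.

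A scenario selects one of these bits uniformly, say a bit of digit $l$ of coordinate $i$. Independently, it selects $\varsigma\in\{1,-1,0\}$ with probabilities $\rho,\rho,4\varepsilon$, where $\rho=\frac12-2\varepsilon$. Let $A\subset\{0,\dots,D-1\}$ consist of the digits whose selected bit is $1$ if $\varsigma=1$, and of those whose selected bit is $0$ if $\varsigma=-1$. Let $A=\emptyset$ if $\varsigma=0$. We say that $x$ *passes* if digit $l$ of $x_i$ belongs to $A$. Every $x$ passes with probability $\rho$.

*Constraints.* The second stage has variables $y_1,\dots,y_k$ and two *gates* $(w^\iota,z^\iota)\in[0,1]\times[0,1]^3$, $\iota=1,2$. Besides these sixteen bounds, impose
$$0\le y_j\perp\pi_D(y_j)\ge0,\qquad\pi_D(a):=\prod_{r=1}^{D-1}(1-a/r).$$
This forces $y_j\in\{0,\dots,D-1\}$. The roots of $a\pi_D(a)$ are simple, so MPEC-LICQ holds. There are $k+16\le2m$ constraints.

*Objective.* Let $p_A$ be the polynomial of degree at most $D-1$ that equals $1$ on $A$ and $-1$ on the other digits. Put
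$$s(y)=\sum_jy_jD^{-j}+\tfrac12D^{-k},\qquad\zeta=x_i-s(y),$$
$$a_1=\tfrac14D^{-k}+\zeta,\qquad a_2=\tfrac14D^{-k}-\zeta,\qquad a_3=p_A(y_l).$$
Let $\kappa=\sqrt n$ and $q=(1,\dots,1)^T/(2\kappa)$. Then $\|q\|=\frac12$, and $0\le q^Tx\le\kappa/2$ on $X$. Define
$$f=\sum_{\iota=1}^2\Big[(w^\iota-\tfrac12)q^Tx+\kappa w^\iota\Big(1-2\sum_{j=1}^3z^\iota_j\Big)+\eta\sum_{j=1}^3z^\iota_ja_j\Big]+\eta\zeta^2+\sum_{j=1}^ky_j\pi_D(y_j).\tag{4.1}$$
Its degree is at most $D$.

Choose $\bar t$ so small that, for $t\le\bar t$, every feasible $y$ is close to a digit vector $\bar y$ in the following sense: $|s(y)-s(\bar y)|<\frac14D^{-k}$, every $p_A(y_j)$ has the sign of $p_A(\bar y_j)$, and the derivative of $a\pi_D(a)$ is nonzero at each $y_j$. Then $|\zeta|\le1$. The constant $\eta>0$ satisfies $\eta<\varepsilon/(4\kappa)$ and finitely many further smallness conditions stated below, none of which depends on the sample.

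Part (i). For either gate,
$$\frac{\partial f}{\partial w}=q^Tx+\kappa\Big(1-2\sum_jz_j\Big),\qquad\frac{\partial f}{\partial z_j}=-2\kappa w+\eta a_j.\tag{4.2}$$
If all $a_j\ge0$, then $|x_i-s(\bar y)|<\frac12D^{-k}$ and $\bar y_l\in A$, so $x$ passes. Hence, if $x$ fails, some $a_j$ is negative at every feasible point. At a stationary pair, (4.2) then forces $z_j=1$, and consequently $w=1$, in both gates.

The constraints do not involve $x$. Thus $\nabla_x\mathcal L=\nabla_xf$, and this vector is within $4\eta$ of $(w^1+w^2-1)q$. In particular $\Psi_t\subset\mathbb B$. It is nonempty because a global second stage minimizer exists and satisfies LICQ, or MPEC-LICQ if $t=0$.

Each component of a vector in $\Psi_t$ is at least $1/(2\kappa)-4\eta$ if $x$ fails, and at least $-1/(2\kappa)-4\eta$ if $x$ passes. Each component of a vector in $\mathbb E[\Psi_t]$ is therefore at least
$$\frac{1-2\rho}{2\kappa}-4\eta>\frac\varepsilon{\sqrt n}.$$
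Both assertions about $r_t$ follow.

Part (ii). Call a gate *on* if its four variables equal $1$, and *off* if they equal $0$. Each bracket in (4.1) is affine in each gate variable separately. For $\eta=0$, its value at the on vertex is at least $2\kappa$ below its value at any other vertex. For small $\eta$, both gates are therefore on at every global second stage minimizer, for all $x$ in a neighborhood of $X$.

Since $a_1+a_2$ is constant, $v_t(x,\xi)-q^Tx$ is $4\eta$-Lipschitz in $x$ near $X$. The same holds for sample averages and expectations. All their Clarke subgradients, after adding back $q$, have positive components. This proves the claim.

Part (iii). We first show that *every cell center $\bar x$ that passes at least $N/2$ sampled tests gives a local minimizer of* (1.3).

In each scenario, let $y$ be the digit vector of the selected coordinate of $\bar x$, so that $\zeta=0$. Of the $2N$ gates, at least $N$ belong to passed tests, where all $a_j>0$. Turn exactly $N$ of these off, and turn the other $N$ gates on.

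As local second stage coordinates, use the numbers $y_j\pi_D(y_j)$ and the distances of the gate variables from their chosen bounds. For $t>0$ the feasible set is locally the nonnegative orthant, and for $t=0$ it is a face of that orthant. The partial derivatives of $f$ in the first $k$ coordinates tend to $1$ as $\eta\to0$. Those in the gate coordinates are positive for small $\eta$, by (4.2).

For $x$ near $\bar x$, the objective is thus locally minimized by leaving all second stage variables at the chosen values. With these values, the terms $(w^\iota-\frac12)q^Tx$ cancel, and each $\sum_jz^\iota_ja_j$ is constant in $x$. The objective of (1.3) becomes
$$\text{const}+\frac\eta N\sum_{\nu=1}^N(x_{i_\nu}-\bar x_{i_\nu})^2.$$
Hence we have a local minimizer, and $\bar x\in S_N(t)$. It is strict if every coordinate has been selected, which fails with probability at most $ne^{-N/n}$.

It remains to find such centers. Let $Z_j$ be the sum of $\varsigma$ over the sampled scenarios that select bit $j$, and let $N_1$ be the number of scenarios with $\varsigma\ne0$. Setting each bit by majority maximizes the number of passed tests. The maximum is $W/2$, where
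$$W=N_1+\sum_{j=1}^V|Z_j|.$$
With $\mu=2\rho N/V$, we have $\mathbb EZ_j^2=\mu$ and $\mathbb EZ_j^4\le\mu+3\mu^2$. Hölder's inequality gives
$$\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{(\mathbb EZ_j^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}.$$

Put $\tau=(1+3N/V)^{-1/2}$. Our assumptions imply $\tau\ge12\varepsilon$, so
$$\mathbb EW\ge(1-4\varepsilon)(1+\tau)N\ge N+\tau N/2.$$
Changing one scenario changes $W$ by at most $2$. The bounded differences inequality [4, Chapter 6] yields
$$\operatorname{Prob}\{W<N\}\le e^{-N\tau^2/8}\le e^{-\min(N,V)/32}.$$
The first $\lfloor k/2\rfloor$ digits of each coordinate are never tested and may be chosen freely. This gives a suitable center in every grid cube. ∎

COROLLARY 4.2. *For $n\ge1$, $m\ge9$, $d\ge2$, $0<\varepsilon\le1/24$, and $0<\beta\le1/40$,*
$$c\,\frac{nm\ln d+\ln(1/\beta)}{\varepsilon^2}\le N^*\le C\,\frac{nm\ln d+\ln(1/\beta)}{\varepsilon^2}.$$

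*Proof.* The upper bound is Theorem 3.3(i). Since $1-e^{-1/32}>1/40$, Theorem 4.1 gives
$$\varepsilon^2N^*\ge V/576\ge c\,nm\ln d.$$

In the same program, a fixed cell center passes $\operatorname{Bin}(N,\rho)$ tests. For even $N$, (T4) shows that it passes at least $N/2$ of them with probability at least
$$\operatorname{Prob}\{Z\ge5\varepsilon\sqrt N\}\ge ce^{-25\varepsilon^2N}.$$
Taking the even $N\in\{N^*,N^*+1\}$, we obtain $\ln(1/\beta)\le C+25\varepsilon^2N^*$. The first lower bound absorbs the additive constant. ∎

Parts (ii) and (iii) of Theorem 4.1 separate the two forms of SAA in [10, (6.2)–(6.3)]. They have the same global solutions. In this example, however, the implicit form is exact with one sample, while stationary points of the extensive form need order $nm\ln d/\varepsilon^2$ samples.

The same gates show that smoothness cannot replace the degree bound.

PROPOSITION 4.3. *For every integer $V\ge1$, there is a program with $X=[0,1]$ and second stage feasible set $[0,1]^4$ with the following properties.*

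(i) *Each $f(\cdot,\xi)$ is entire and differs by at most $1$, on the ball of radius $10$ in $\mathbb C^5$, from one fixed quadratic independent of $V$ and $\xi$.*

(ii) *The hypotheses of Proposition* 3.1 *hold, and $\{r_0\le1/24\}=\{0\}$.*

(iii) *For each $N\le V$, with probability at least $1-e^{-N/32}$, problem* (1.3) *has a local minimizer with $x>1/2$.*

*Proof.* Take $\varsigma$ as above with $\varepsilon=1/24$, and let $j$ be independent and uniform on $\{1,\dots,V\}$. Put
$$a=\varsigma\sin(2^{j+1}\pi x)-a_0.$$
Here $a_0>0$ is smaller than the modulus of every such sine at every center of a dyadic cell of length $2^{-V-1}$. Let
$$f=\sum_{\iota=1}^2\big[(w^\iota-\tfrac12)x/2+w^\iota(1-2z^\iota)+\eta(z^\iota-w^\iota)a\big].$$
Property (i) holds for small $\eta$. The stationary points over a fixed box have a closed graph, so (3.1) holds.

For each $x$, the event $a\ge0$ has probability at most $\rho$. If $a<0$ and $\eta$ is small, stationarity forces both gates on. Every element of $\mathbb E[\Psi_0]$ is therefore at least $2\varepsilon-2\eta\max|a'|$. This proves (ii) for small $\eta$.

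At a cell center, $a>0$ is a test of the binary digit in position $j+1$. The term containing $\eta$ vanishes in both gate states. As in Theorem 4.1(iii), a center passing half of the tests gives a local minimizer, and such a center exists with probability at least $1-e^{-N/32}$. Its first digit is untested and can be set to $1$. ∎

Taking $N=V\to\infty$ shows that the constant $K$ of Proposition 3.1, with $\varepsilon=1/24$ and $\varrho=1/2$, is unbounded on this family.

## 5. The exact threshold.

We now match both the exponent $n(m+1)$ and the rate $I(\varepsilon)$ of Theorem 3.3(ii), using square programs.

THEOREM 5.1. *Let $n,m\ge1$, $\varepsilon\in(0,1)$, and $0<C_0<n(m+1)/I(\varepsilon)$. For every sufficiently large $d$, there are a square program with compact $X$ and a number $\bar t>0$ such that the following hold.*

(i) *Problem* (1.2) *has exactly one feasible point, and MPEC-LICQ holds there. The true objective is linear. For $t\in[0,\bar t]$, the program is admissible of format $(n,m,d)$, and $r_t>\varepsilon$ on the interior of $X$.*

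(ii) *Let $N=\lfloor C_0\ln d\rfloor$. With probability tending to one as $d\to\infty$, problem* (1.3) *has, for all $t\ge0$, a strict local minimizer whose first stage part lies in $S_N(t)$ at distance at least $1/4$ from the boundary of $X$.*

*Proof.* Choose $\varepsilon'\in(\varepsilon,1)$ with $C_0I(\varepsilon')<n(m+1)$. Put $\rho=(1-\varepsilon')/2$, and fix an integer $R\ge(1+\varepsilon')/(1-\varepsilon')$. Set
$$D=\lfloor d/(R+m+2)\rfloor,\qquad J=\lfloor D/\ln^2D\rfloor,\qquad\omega=D^{m+1}.$$

*A random function of one variable.* Let $\Lambda$ be the sine polynomial with
$$\Lambda'(\vartheta)=\frac2R\sum_{j=1}^R\Big(1-\frac j{R+1}\Big)\cos j\vartheta.$$
Since $1+R\Lambda'$ is the Fejér kernel, $-1/R\le\Lambda'\le1=\Lambda'(0)$. Also $|\Lambda|\le\pi$.

Let $\vartheta_a=(2a-1)\pi/(2J)$ for $a=1,\dots,J$. The Hermite–Fejér polynomials $b_a$ for the nodes $\cos\vartheta_a$ have degree at most $2J-1$. They are nonnegative on $[-1,1]$, sum to one, and satisfy $b_a(\cos\vartheta_{a'})=\delta_{aa'}$ [14, Chapter 1].

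Let $B=\sum_a\varsigma_ab_a$, where the $\varsigma_a$ are independent Bernoulli variables with mean $\rho$. On $[-1,1]$ we have $0\le B\le1$ and $\mathbb EB=\rho$. By Bernstein's inequality for trigonometric polynomials, $\vartheta\mapsto B(\cos\vartheta)$ is $2J$-Lipschitz.

A scenario consists of $B$ and an independent uniform pair $(i,l)\in\{1,\dots,n\}\times\{0,\dots,m\}$. For $s=\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$, define
$$\phi(s)=\varepsilon's+\frac2\omega\sin\theta\ \Lambda(\omega\theta)\big(B(\cos D^l\theta)-\rho\big).\tag{5.1}$$
Then $\mathbb E\phi(s)=\varepsilon's$. Since $D^l\le\omega/D$, differentiation gives, uniformly in $s$ and in the scenario,
$$\phi'(s)=\varepsilon'-2\Lambda'(\omega\theta)\big(B(\cos D^l\theta)-\rho\big)+O(J/D).\tag{5.2}$$
The main term is affine in $\Lambda'$. At $\Lambda'=1$ it equals $1-2B\in[-1,1]$. At $\Lambda'=-1/R$ it lies in $[-1,1]$ by the choice of $R$. Hence $|\phi'|\le1+o(1)$.

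*The program.* Choose linearly independent unit vectors $u_1,\dots,u_n$ close to one another, and $\lambda<1$ close to one, such that their mean $\bar u$ satisfies $\lambda\varepsilon'\|\bar u\|>\varepsilon$. Let
$$X=\{x:\ |u_i^Tx|\le\tfrac12,\ i=1,\dots,n\}.$$
Write $T_j$ and $U_j$ for the Chebyshev polynomials of the first and second kind. With the abbreviation $y_0=u_i^Tx=\cos\theta$, impose
$$0\le G_j:=y_j+2\ \perp\ H_j:=y_j-T_D(y_{j-1})\ge0,\qquad j=1,\dots,m.$$
By induction, the only feasible point is $y_j=\cos D^j\theta$. There $G_j\ge1$ and $\nabla_yH$ is triangular with unit diagonal, so MPEC-LICQ holds.

At this point $B(\cos D^l\theta)=B(y_l)$, and for $1\le r\le R$,
$$\sin\theta\,\sin(r\omega\theta)=(1-y_0^2)\,U_{r-1}(T_D(y_m))\prod_{j=0}^mU_{D-1}(y_j).$$
Thus (5.1) is the value of a polynomial $\tilde\phi(y_0,\dots,y_m)$ of degree at most $(R+m+2)D\le d$. Define
$$f=\lambda\tilde\phi+\Gamma\sum_{j=1}^mG_jH_j.$$
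Then $v(x,\xi)=\lambda\phi(u_i^Tx)$.

Part (i). As $t\downarrow0$, the regularized feasible set shrinks to the unique feasible point, uniformly in $x$ and $\xi$. Indeed, if $y_{j-1}$ is close to $[-1,1]$, then $H_j\ge0$ gives $G_j\ge\frac12$, and so $H_j\le2t$.

Near that point, the numbers $w_j=G_jH_j$ are local second stage coordinates, in which the feasible set is $[0,t]^m$. By compactness, we can choose $\bar t$ small and $\Gamma$ large so that $\partial f/\partial w_j>0$ at all feasible points for $t\le\bar t$. The only stationary point is then $w=0$, and $\Psi_t=\{\nabla_xv\}$.

For large $d$ we have $\|\nabla_xv\|\le\lambda(1+o(1))\le1$. Finally, $\mathbb E[v(x,\xi)]=\lambda\varepsilon'\bar u^Tx$, whose gradient has norm greater than $\varepsilon$.

Part (ii). Split the sample into $n(m+1)$ groups according to $(i,l)$. With probability tending to one, every group has size
$$M=(1+o(1))\frac{C_0\ln D}{n(m+1)}.$$
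Condition on the groups. Call $a$ *favorable* for a group if $\varsigma_a=1$ in more than half of its scenarios. By Stirling's formula, this has probability
$$(4\rho(1-\rho))^{(1+o(1))M/2}=e^{-(1+o(1))I(\varepsilon')M}\ge D^{-1+\gamma}$$
for some fixed $\gamma>0$ and all large $D$. These events are independent for different $a$. At least $J/20=D^{1-o(1)}$ indices satisfy $|\cos\vartheta_a|\le\frac18$. With probability tending to one, every group $(i,l)$ therefore has a favorable index $a(i,l)$ among them.

Fix $i$, and start from $\theta=\vartheta_{a(i,0)}$. For $l=1,\dots,m$ in turn, move $\theta$ by at most $\pi D^{-l}$ so that $D^l\theta\equiv\vartheta_{a(i,l)}$ modulo $2\pi$. Then move it by at most $\pi/\omega$ so that $\omega\theta\equiv0$. For the final $\theta$, each $D^l\theta$ is within $2\pi/D$ of $\vartheta_{a(i,l)}$ modulo $2\pi$.

Let $\Phi_i$ be the sum of the functions $\phi$ over the sampled scenarios with index $i$. By (5.2), a scenario in group $(i,l)$ contributes $1-2\varsigma_{a(i,l)}+O(J/D)$ to $\Phi_i'(\cos\theta)$. Since the indices are favorable and $NJ/D\to0$,
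$$\Phi_i'(\cos\theta)\le-(m+1)+O(NJ/D)<0.$$
The function $\Lambda'$ vanishes somewhere in every period. Hence some $\theta'\in(\theta-2\pi/\omega,\theta)$ has $\Lambda'(\omega\theta')=0$, and (5.2) gives $\Phi_i'(\cos\theta')>0$. As $\cos\theta<\cos\theta'$, the polynomial $\Phi_i$ has a strict local minimizer $s_i$ between these two points. For large $D$, $|s_i|\le\frac14$.

Define $\bar x$ by $u_i^T\bar x=s_i$ for all $i$. It has distance at least $\frac14$ from the boundary of $X$, and it is a strict local minimizer of
$$\frac1N\sum_{\nu=1}^Nv(x,\xi^\nu)=\frac\lambda N\sum_{i=1}^n\Phi_i(u_i^Tx).$$
Because $\partial f/\partial w_j>0$, the point $\bar x$ with $w=0$ in every scenario is a strict local minimizer of (1.3) for every $t\ge0$, and $\bar x\in S_N(t)$. ∎

COROLLARY 5.2. *For all $n,m\ge1$ and $\varepsilon,\beta\in(0,1)$,*
$$\lim_{d\to\infty}\frac{N^*(n,m,d,\varepsilon,\beta)}{\ln d}=\frac{n(m+1)}{I(\varepsilon)}.$$
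*The limit is unchanged if Definition* 2.2 *is restricted to square programs with a unique second stage feasible point satisfying MPEC-LICQ, and to those points of $S_N(t)$ that come from strict local minimizers of* (1.3).

*Proof.* Let $I'\uparrow I(\varepsilon)$ in Theorem 3.3(ii), and let $C_0\uparrow n(m+1)/I(\varepsilon)$ in Theorem 5.1. ∎

We end with three comments on the scope of these results. First, by (5.1), every sampled recourse function in Theorem 5.1 is within $2\pi/\omega$ of the true objective. Global minimizers are therefore again accurate with one sample.

Second, in both constructions the residual exceeds $\varepsilon$ on the whole interior of $X$, also at $t=0$, and the local minimizers persist for every $t\ge0$. No choice of the regularization parameters $t_N$ removes them.

Third, these local minimizers are produced by features whose width is exponentially small in $m\ln d$. The lower bounds limit guarantees that cover all KKT points or all local minimizers, as [10, Theorem 6.2] does. They do not assert that a particular solver will find these points.

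## REFERENCES

[1] M.-F. Balcan, A. T. Nguyen, and D. Sharma, *Sample complexity of data-driven tuning of model hyperparameters in neural networks with structured parameter-dependent dual function*, preprint, 2025.

[2] P. L. Bartlett, V. Maiorov, and R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput., 10 (1998), pp. 2159–2173.

[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[5] X. Chen, A. Shapiro, and H. Sun, *Convergence analysis of sample average approximation of two-stage stochastic generalized equations*, SIAM J. Optim., 29 (2019), pp. 135–161.

[6] D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res., 47 (2022), pp. 209–231.

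[7] L. Devroye, *Bounds for the uniform deviation of empirical measures*, J. Multivariate Anal., 12 (1982), pp. 72–79.

[8] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., 18 (1995), pp. 131–148.

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[10] Y. Liu, H. Xu, and G.-H. Lin, *Stability analysis of two-stage stochastic mathematical programs with complementarity constraints via NLP regularization*, SIAM J. Optim., 21 (2011), pp. 669–705.

[11] S. Mei, Y. Bai, and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist., 46 (2018), pp. 2747–2774.

[12] H. D. Nguyen, J. Westerhout, and X. Guo, *On rates of convergence for sample average approximations without smoothness*, arXiv:2604.25153, 2026.

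[13] D. Ralph and H. Xu, *Convergence of stationary points of sample average two-stage stochastic programs: A generalized equation approach*, Math. Oper. Res., 36 (2011), pp. 568–592.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, New York, 1990.

[15] F. Ruan, *On the uniform convergence of subdifferentials in stochastic optimization and learning*, preprint, 2024.

[16] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[17] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[18] A. Shapiro and H. Xu, *Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions*, J. Math. Anal. Appl., 325 (2007), pp. 1390–1399.

[19] E. V. Slud, *Distribution inequalities for the binomial law*, Ann. Probab., 5 (1977), pp. 404–412.

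[20] L. Tian and J. O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.

[21] L. Tian and J. O. Royset, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[22] P. Wang, M. Díaz, and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384, 2026.

[23] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968), pp. 167–178.

[24] H. Xu, *Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming*, J. Math. Anal. Appl., 368 (2010), pp. 692–710.
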